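# A Short Proof of the Fundamental Limits of Hierarchical Secure Aggregation with Dropout and Collusion Resilience

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhao, Zhang, and Caire studied two-round secure aggregation over $U$ relays with $V$ users each, where a trusted dealer supplies the keys. At least $U_0<U$ relays and $V_0<V$ users per relay survive, and up to $T$ users collude with the server or with one relay. We give a short, self-contained proof of their main theorem in a corrected and sharpened form. Both security constraints follow from one translation of the dealer's randomness. Every converse bound follows from one cut argument, applied to three dropout patterns.

The correction is necessary. When relays must learn nothing, the problem is feasible exactly when $T<(U_0-1)V_0$. The originally stated threshold $T<U_0V_0$ is the right one when relays may learn the sum. In both settings we determine the whole rate region, with no restriction on key size or input length. The known lower bound on the second-round relay rate is tight whenever the problem is feasible, but the two second-round rates cannot always be minimized together.

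**Index Terms:** Secure aggregation, hierarchical networks, dropout, collusion, secret sharing.

## I. Introduction

In federated learning, a server needs the sum of many users' updates and should see nothing else. Secure aggregation protocols provide this guarantee [2]. They must tolerate *dropouts*, since users may stop responding, and *collusion*, since users may disclose their inputs and keys. For users connected directly to the server, Zhao and Sun [3] found the optimal two-round communication rates under perfect security. LightSecAgg [4] attains these rates with smaller keys.

Large networks often place relays between the users and the server, and the inputs must then be hidden from the relays too. Zhang et al. [5] solved this *hierarchical* problem without dropouts. They showed that with $U$ relays, $V$ users per relay, and $T$ colluders, it is feasible exactly when $T<(U-1)V$.

Li, Zhao, Zhang, and Caire [1] combined the two settings, allowing both users and relays to drop out. Their main theorem states a feasibility threshold, three optimal rates, and bounds on a fourth. Its security proof uses an MDS matrix with an additional privacy property, an entropy lemma for the keys, and a separate long entropy calculation for each kind of adversary. We replace these calculations with one change of variables. The shorter argument also exposes a range of $T$ in which the theorem fails. Section III states exactly what must change.

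Most of our ingredients have earlier sources. Sharing each mask and opening only the aggregate mask is the method of [4], which builds on [3] and is also used in [1]. Proving privacy by translating along vectors invisible to the colluders is standard for linear secret sharing [6]–[8]. Choosing the secret as a generic linear function comes from secure network coding [9], [10]. In the converse, the comparison of two dropout patterns is from [3], [1], and the relay that simulates the server is from [5]. A two-layer code also appears in [11], for a one-round model with replicated data and reliable relays. None of these papers' results is assumed below.

### A. Summary of Contributions

- We prove security for any linear sharing of the masks that hides them from $T$ users, without computing an entropy. For relays, the only additional requirement is one honest survivor outside the relay's cluster.
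- We obtain all converse bounds from a one-line lemma.
- We correct the feasibility threshold of [1], and show that its original threshold holds if relays may learn the sum.
- With one further dimension count, we close the gap left in [1] and find the exact tradeoff between the second-round rates. The valid bounds of [1] do not need this step.

## II. Problem Statement

We use the model of [1]. Fix a finite field $\mathbb F_q$ and integers $1\le U_0<U$, $1\le V_0<V$, and $T\ge0$. The users form the set $\mathcal K=[U]\times[V]$, and Relay $u$ serves the cluster $\mathcal M_u=\{u\}\times[V]$.

User $i\in\mathcal K$ holds an input $W_i\in\mathbb F_q^L$, with $L\ge1$, and a key $Z_i$. The inputs $W=(W_i)_{i\in\mathcal K}$ are independent and uniform. A trusted dealer generates the keys, with any joint distribution, independently of $W$. For a set $\mathcal A$ of users, write

$$\Sigma_{\mathcal A}=\sum_{i\in\mathcal A}W_i,\qquad C_{\mathcal A}=(W_{\mathcal A},Z_{\mathcal A})=(W_i,Z_i)_{i\in\mathcal A}.$$

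Entropies are in $q$-ary units.

### A. Communication Protocol

**1) First round.** User $i$ sends its relay a function $X_i^{(1)}$ of $(W_i,Z_i)$. Relay $u$ hears from a set $\mathcal V_u^{(1)}\subseteq\mathcal M_u$ and sends the server a function $Y_u^{(1)}$ of this set and its messages. The server hears from a set $\mathcal U^{(1)}\subseteq[U]$ of relays and announces the survivors

$$\mathcal S=\bigcup_{u\in\mathcal U^{(1)}}\mathcal V_u^{(1)}.$$

**2) Second round.** User $i\in\mathcal S$ sends a function $X_i^{(2)}$ of $(W_i,Z_i)$ and $\mathcal S$. Relay $u\in\mathcal U^{(1)}$ hears from $\mathcal V_u^{(2)}\subseteq\mathcal V_u^{(1)}$ and sends a function $Y_u^{(2)}$ of this set, its second-round messages, and $\mathcal S$. The server hears from $\mathcal U^{(2)}\subseteq\mathcal U^{(1)}$.

A *dropout pattern* is any choice of these sets with $|\mathcal V_u^{(r)}|\ge V_0$ and $|\mathcal U^{(r)}|\ge U_0$ for $r=1,2$.

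### B. Correctness and Security

Dropped messages may arrive late. The views of Relay $u$ and of the server are therefore

$$O_u=\Big((X_i^{(1)})_{i\in\mathcal M_u},\,(X_i^{(2)})_{i\in\mathcal M_u\cap\mathcal S}\Big),\qquad O_0=\Big((Y_u^{(1)})_{u\in[U]},\,(Y_u^{(2)})_{u\in\mathcal U^{(1)}}\Big).$$

For every fixed pattern, every $u\in[U]$, and every $\mathcal T\subseteq\mathcal K$ with $|\mathcal T|\le T$, we require

$$\text{[Correctness]}\quad H\Big(\Sigma_{\mathcal S}\,\Big|\,(Y_u^{(1)})_{u\in\mathcal U^{(1)}},(Y_u^{(2)})_{u\in\mathcal U^{(2)}}\Big)=0,\tag{1}$$

$$\text{[Relay security]}\quad I(O_u;W\mid C_{\mathcal T})=0,\tag{2}$$

$$\text{[Server security]}\quad I(O_0;W\mid \Sigma_{\mathcal S},C_{\mathcal T})=0.\tag{3}$$

We also consider a relaxation of (2) that lets a relay learn the sum:

$$I(O_u;W\mid \Sigma_{\mathcal S},C_{\mathcal T})=0.\tag{2'}$$

### C. Communication Rates and Achievable Region

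Let $L_X^{(r)}$ and $L_Y^{(r)}$ be the numbers of $\mathbb F_q$-symbols in the user and relay messages of round $r$. The rates are $R_X^{(r)}=L_X^{(r)}/L$ and $R_Y^{(r)}=L_Y^{(r)}/L$. The region $\mathcal R^*$ is the closure of the set of tuples $(R_X^{(1)},R_Y^{(1)},R_X^{(2)},R_Y^{(2)})$ attained, for some $L$, by schemes satisfying (1)–(3). A star on a rate denotes its minimum over $\mathcal R^*$.

## III. Main Results

For $T<U_0V_0$, put

$$a=\lfloor T/V_0\rfloor,\qquad k=U_0-a,\qquad c=(a+1)V_0-T.$$

If $T$ colluders fill $U_0$ groups of size $V_0$ in order, then $k\ge1$ groups still contain honest users, and the first of these contains $c\in[V_0]$ of them. In particular, $U_0V_0-T=c+(k-1)V_0$. Let $\mathcal P$ be the set of tuples satisfying

$$R_X^{(1)}\ge1,\qquad R_Y^{(1)}\ge1,\qquad R_X^{(2)}\ge\frac1{U_0V_0-T},\qquad R_Y^{(2)}\ge\frac1{U_0-\lfloor T/V_0\rfloor},\tag{4}$$

$$c\,R_X^{(2)}+(k-1)\,R_Y^{(2)}\ge1.\tag{5}$$

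**Theorem 1.** *Let $1\le U_0<U$, $1\le V_0<V$, and $T\ge0$. Over every finite field,*

$$\mathcal R^*=\begin{cases}\mathcal P,&T<(U_0-1)V_0,\\ \emptyset,&T\ge(U_0-1)V_0.\end{cases}$$

*If (2) is replaced by (2′), or omitted, the region is $\mathcal P$ for $T<U_0V_0$ and is empty for $T\ge U_0V_0$.*

For comparison, [1, Theorem 1] asserts that $\mathcal R^*$ is empty for $T\ge U_0V_0$. For $T<U_0V_0$, it asserts that $\mathcal R^*$ is the product of four half-lines, with endpoints $1$, $1$, $V_0/(U_0V_0-T)$, and $R_Y^{(2),*}$, where

$$\frac1{U_0-\lfloor T/V_0\rfloor}\le R_Y^{(2),*}\le\frac1{U_0-T/V_0}.\tag{6}$$

That statement is false as printed. It relates to Theorem 1 as follows.

1) *Infeasibility.* No scheme satisfies (1)–(3) when $(U_0-1)V_0\le T<U_0V_0$, a range that includes Example 2 of [1]. The relay security proof in [1, Sec. IV-C] takes the aggregate mask to be independent of the masks in $\mathcal M_u\cup\mathcal T$. This fails when $\mathcal S\subseteq\mathcal M_u\cup\mathcal T$. The last sentence of Theorem 1 recovers the full range $T<U_0V_0$ under (2′).

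2) *First-round rates.* Both minima equal $1$, as in [1].

3) *Second-round user rate.* The minimum is $1/(U_0V_0-T)$. The numerator $V_0$ in [1] appears to be a misprint, since the scheme and the converse there both give numerator $1$.

4) *Second-round relay rate.* Whenever the problem is feasible, (6) holds, with equality on the left. The right side is the smallest relay rate compatible with the minimum user rate.

5) *Shape of the region.* The two minima together satisfy (5) exactly when $(k-1)(V_0-c)=0$. Feasibility under (2) forces $k\ge2$, so a nonempty $\mathcal R^*$ is a product exactly when $V_0$ divides $T$.

## IV. Achievability Proof of Theorem 1

Assume $T<U_0V_0$. We work over an extension $\mathbb F=\mathbb F_{q^m}$, with $m$ as large as needed. Identifying $\mathbb F_q^m$ with $\mathbb F$ as vector spaces preserves sums and rates.

An *$(\ell,x,y)$-sharing* consists of a finite-dimensional $\mathbb F$-space $\mathcal E$, a linear *secret* map $\sigma:\mathcal E\to\mathbb F^\ell$, and linear *share* maps $\pi_i:\mathcal E\to\mathbb F^x$, $i\in\mathcal K$, with two properties.

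- **Recovery.** Any $V_0$ shares $\pi_i(f)$ from one cluster can be compressed to $y$ symbols, so that the compressed values from any $U_0$ clusters determine $\sigma(f)$.
- **Privacy.** If $|\mathcal T|\le T$, every element of $\mathbb F^\ell$ equals $\sigma(f)$ for some $f$ with $\pi_i(f)=0$ for all $i\in\mathcal T$.

Section IV-C turns any such sharing into a scheme with rates $(1,1,x/\ell,y/\ell)$. We first give two examples.

### A. Example 1: Forwarding, for Arbitrary Parameters

This is the classical ramp scheme [6], [7]. Let $\mathcal E$ be the space of polynomials of degree less than $U_0V_0$. Let $\pi_i(f)=f(\alpha_i)$ for distinct points $\alpha_i\in\mathbb F$, and let $\sigma(f)$ list the coefficients in degrees $T,\dots,U_0V_0-1$.

Recovery holds with no compression, since $U_0V_0$ values determine $f$. For privacy, subtract from any $f$ a polynomial of degree less than $T$ that agrees with it at the points of $\mathcal T$. This makes those shares zero and leaves $\sigma(f)$ unchanged.

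We obtain a $(U_0V_0-T,1,V_0)$-sharing. It gives exactly the rates of the scheme in [1], including the upper bound in (6).

### B. Example 2: $U=V=3$, $U_0=V_0=2$, $T=1$

Over $\mathbb F_5$, let

$$f=(n_1,n_2,s_1,s_2,s_3),\qquad \sigma(f)=(n_1,n_2),\qquad \pi_{(u,v)}(f)=n_1+un_2+vs_u.$$

Two shares in cluster $u$ determine the single symbol $n_1+un_2$, and two such symbols determine the secret. Any one share can be made zero by choosing $s_u$. This $(2,1,1)$-sharing gives second-round rates $(1/2,1/2)$, whereas Example 1 gives $(1/3,2/3)$. Both meet (5), which here reads $R_X^{(2)}+R_Y^{(2)}\ge1$.

### C. General Scheme for Arbitrary $U,V,U_0,V_0,T$

The following lemma is needed only to go beyond the rates of Example 1.

**Lemma 1.** *Let $x,y$ be positive integers with $cx\le y\le V_0x$, and let $\ell=cx+(k-1)y$. An $(\ell,x,y)$-sharing exists whenever $Q=|\mathbb F|>\max\{2^{UV},\,UVx+Uy\}$.*

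*Proof.* Choose pairwise disjoint subsets of $\mathbb F$: a set $A_i$ of $x$ points for each user, and a set $B_u$ of $y$ points for each relay. Let $\mathcal E$ consist of the tuples of polynomials $(g,p_1,\dots,p_U)$ with

$$\deg g<U_0y,\qquad \deg p_u<V_0x,\qquad p_u|_{B_u}=g|_{B_u}\quad(u\in[U]).$$

The share of User $i\in\mathcal M_u$ is $p_u|_{A_i}$. The secret is $h(g)$, for a linear map $h$ into $\mathbb F^\ell$ chosen below. Any $V_0$ shares in cluster $u$ determine $p_u$, and hence the $y$ symbols $g|_{B_u}$. Any $U_0$ such blocks determine $g$. This proves recovery.

Fix $\mathcal T$ with $|\mathcal T|\le T$, and put $t_u=|\mathcal T\cap\mathcal M_u|$. Consider the polynomials of degree less than $V_0x$ that vanish at the $t_ux$ points of these $t_u$ users. By interpolation, their restrictions to $B_u$ form a subspace $\mathcal D_u\subseteq\mathbb F^y$ of dimension at least $\min\{y,(V_0-t_u)x\}$. Its codimension $d_u$ is at most $y$, and

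$$d_u>0\quad\Longrightarrow\quad d_u\le t_ux-(V_0x-y).$$

If more than $a$ of the $d_u$ are positive, then, since $y\le V_0x$,

$$\sum_u d_u\le Tx-(a+1)(V_0x-y)=(a+1)y-cx.$$

Otherwise $\sum_u d_u\le ay$, and the same bound holds because $cx\le y$. Hence the space

$$\mathcal G_{\mathcal T}=\{g:\ \deg g<U_0y,\ g|_{B_u}\in\mathcal D_u\text{ for all }u\}$$

has dimension at least $U_0y-(a+1)y+cx=\ell$. Each of its elements extends to a tuple in $\mathcal E$ whose shares on $\mathcal T$ are zero. Privacy therefore holds if $h(\mathcal G_{\mathcal T})=\mathbb F^\ell$ for every $\mathcal T$.

Choose $h$ uniformly at random. A fixed hyperplane of $\mathbb F^\ell$ contains $h(\mathcal G_{\mathcal T})$ with probability at most $Q^{-\ell}$. There are $(Q^\ell-1)/(Q-1)$ hyperplanes and at most $2^{UV}$ sets $\mathcal T$. The failure probability is thus less than $2^{UV}/(Q-1)\le1$, so a suitable $h$ exists. ∎

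Now fix any $(\ell,x,y)$-sharing, known to all parties, and take inputs in $\mathbb F^\ell$. The dealer draws independent uniform $F_j\in\mathcal E$ for $j\in\mathcal K$. Each user receives its own mask and a share of every mask:

$$Z_i=\big(\sigma(F_i),\ (\pi_i(F_j))_{j\in\mathcal K}\big).$$

**First round:** The messages are

$$X_i^{(1)}=W_i+\sigma(F_i),\qquad Y_u^{(1)}=\sum_{i\in\mathcal V_u^{(1)}}X_i^{(1)}.$$

**Second round:** Put $F_{\mathcal S}=\sum_{j\in\mathcal S}F_j$. User $i\in\mathcal S$ sends

$$X_i^{(2)}=\sum_{j\in\mathcal S}\pi_i(F_j)=\pi_i(F_{\mathcal S}).$$

Relay $u$ compresses $V_0$ of the shares it receives and sends the result as $Y_u^{(2)}$.

*Rate:* The rates are $(1,1,x/\ell,y/\ell)$. Clearing denominators and applying Lemma 1 gives every rational pair $(R_X^{(2)},R_Y^{(2)})$ on the segment joining

$$\Big(\frac1{U_0V_0-T},\frac{V_0}{U_0V_0-T}\Big)\quad\text{and}\quad\Big(\frac1{ck},\frac1k\Big).$$

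Along this segment, (5) holds with equality. Consider any pair allowed by (4) and (5). If $R_X^{(2)}\ge1/(ck)$, it is coordinatewise at least the second endpoint. Otherwise it lies on or above the point of the segment with the same $R_X^{(2)}$. Padding the messages, with $m$ arbitrarily large, and taking the closure therefore gives all of $\mathcal P$.

*Correctness:* By recovery, the server obtains $\sigma(F_{\mathcal S})$. It then computes

$$\sum_{u\in\mathcal U^{(1)}}Y_u^{(1)}-\sigma(F_{\mathcal S})=\Sigma_{\mathcal S}.$$

*Security:* Fix a pattern and a set $\mathcal T$ with $|\mathcal T|\le T$.

**Lemma 2.** *Suppose two input tuples $w,w'$ agree on $\mathcal T$ and have the same sum over $\mathcal S$. Then $Z_{\mathcal T}$ and all messages in the network have the same joint distribution under $W=w$ as under $W=w'$.*

*Proof.* Applying privacy to a basis of $\mathbb F^\ell$ gives a linear map $\lambda:\mathbb F^\ell\to\mathcal E$ with $\sigma\lambda=\mathrm{id}$ and $\pi_i\lambda=0$ for all $i\in\mathcal T$. Set

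$$F'_j=F_j+\lambda(w_j-w'_j),\qquad j\in\mathcal K.$$

This is a translation, so $F'$ has the same distribution as $F$. Compare the executions with $(w,F)$ and with $(w',F')$.

- The first-round messages agree, since $w'_j+\sigma(F'_j)=w_j+\sigma(F_j)$.
- The second-round messages agree, since $F'_{\mathcal S}=F_{\mathcal S}+\lambda(0)=F_{\mathcal S}$.
- The key of each $i\in\mathcal T$ agrees, since $F'_i=F_i$ and $\pi_i\lambda=0$. ∎

**Relay security:** Suppose $T<(U_0-1)V_0$, and fix a relay $u$. Since $|\mathcal S\setminus\mathcal M_u|\ge(U_0-1)V_0$, there is a user $j\in\mathcal S\setminus(\mathcal M_u\cup\mathcal T)$. The pair $(O_u,Z_{\mathcal T})$ is a function of the keys and the inputs in $\mathcal M_u$, so changing the input of $j$ does not affect it.

Given any $w,w'$ that agree on $\mathcal T$, change $w'_j$ to make their sums over $\mathcal S$ equal, and apply Lemma 2. It follows that the distribution of $(O_u,Z_{\mathcal T})$ given $W$ depends only on $W_{\mathcal T}$. Thus $I(O_u,Z_{\mathcal T};W\mid W_{\mathcal T})=0$, and the chain rule gives (2).

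**Server security:** For every $T<U_0V_0$ and every view $O\in\{O_0,O_1,\dots,O_U\}$, Lemma 2 gives $I(O,Z_{\mathcal T};W\mid\Sigma_{\mathcal S},W_{\mathcal T})=0$. The chain rule gives (3) and (2′).

These arguments do not use the distribution of $W$. The scheme is therefore also correct and secure for nonuniform and correlated inputs.

## V. Converse Proof of Theorem 1

Every bound below is an instance of the following fact.

**Lemma 3.** *Let $\Sigma$ be uniform on $\mathbb F_q^L$ and independent of $E$. If $\Sigma$ is a function of $(E,M)$, where $M$ consists of $n$ symbols of $\mathbb F_q$, then $n\ge L$.*

*Proof.* $L=H(\Sigma\mid E)\le H(M\mid E)\le n$. ∎

We also use the one-time pad property: if $j\in\mathcal A$, then $\Sigma_{\mathcal A}$ is uniform and independent of the collection of all keys and all inputs other than $W_j$.

### A. Infeasibility When $T\ge(U_0-1)V_0$

This is the only part of the converse that uses (2). Take

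$$\mathcal U^{(1)}=\mathcal U^{(2)}=[U_0],\qquad \mathcal V_u^{(1)}=\mathcal V_u^{(2)}=\{u\}\times[V_0],\qquad \mathcal T=\mathcal S\setminus\mathcal M_1.$$

Then $|\mathcal T|=(U_0-1)V_0\le T$. Since $(1,1)\in\mathcal S\setminus\mathcal T$, the sum $\Sigma_{\mathcal S}$ is independent of $C_{\mathcal T}$. By (2), it is then independent of $E=(O_1,C_{\mathcal T})$.

However, $O_1$ determines both messages of Relay 1, and $C_{\mathcal T}$ determines both messages of every other surviving relay. By (1), $E$ determines $\Sigma_{\mathcal S}$. Lemma 3 with $M$ empty gives $0\ge L$, a contradiction.

### B. Converse for $R_X^{(1)}\ge1$ and $R_Y^{(1)}\ge1$

Let the only dropout be Relay 1, in the second round. The desired sum $\Sigma_{\mathcal K}$ is independent of $E=C_{\mathcal K\setminus\{(1,1)\}}$. Every message the server receives, except $Y_1^{(1)}$, is a function of $E$. Moreover, $Y_1^{(1)}$ is a function of $(E,X_{(1,1)}^{(1)})$. By (1), Lemma 3 applies with $M=Y_1^{(1)}$ and with $M=X_{(1,1)}^{(1)}$. Hence $L_Y^{(1)}\ge L$ and $L_X^{(1)}\ge L$.

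### C. Converse for the Second Round, and Infeasibility When $T\ge U_0V_0$

Take the pattern

$$\mathcal U^{(1)}=\mathcal U^{(2)}=[U_0],\qquad \mathcal V_u^{(1)}=\mathcal M_u,\qquad \mathcal V_u^{(2)}=\{u\}\times[V_0],$$

so that $\mathcal S=[U_0]\times[V]$. Let $\mathcal T$ consist of the first $\min\{T,U_0V_0\}$ users of $[U_0]\times[V_0]$ in lexicographic order, and put

$$E=\big((Y_u^{(1)})_{u\in[U_0]},\,C_{\mathcal T}\big).$$

The same first-round messages are sent in the pattern with no dropouts, where the server may learn only $\Sigma_{\mathcal K}$. Applying (3) to that pattern gives

$$H(\Sigma_{\mathcal S}\mid E)\ge H(\Sigma_{\mathcal S}\mid E,\Sigma_{\mathcal K})=H(\Sigma_{\mathcal S}\mid C_{\mathcal T},\Sigma_{\mathcal K})=L.$$

For the last equality, the input of User $(U,V)\notin\mathcal S$ makes $\Sigma_{\mathcal K}$ independent of $(\Sigma_{\mathcal S},C_{\mathcal T})$. The input of User $(1,V)\in\mathcal S\setminus\mathcal T$ makes $\Sigma_{\mathcal S}$ uniform and independent of $C_{\mathcal T}$. Thus $\Sigma_{\mathcal S}$ is independent of $E$.

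If $T\ge U_0V_0$, then $E$ determines every message the server receives in the chosen pattern. By (1) and Lemma 3, $0\ge L$. So no scheme exists, even without relay security.

If $T<U_0V_0$, then $E$ determines $Y_1^{(2)},\dots,Y_a^{(2)}$, and all but $c$ of the second-round messages received by Relay $a+1$. Together with $E$, each choice of $M$ below determines $Y_1^{(2)},\dots,Y_{U_0}^{(2)}$, and hence $\Sigma_{\mathcal S}$ by (1).

| Choice of $M$ | Bound from Lemma 3 |
|---|---|
| $X_i^{(2)}$ for $i\in([U_0]\times[V_0])\setminus\mathcal T$ | $(U_0V_0-T)L_X^{(2)}\ge L$ |
| $Y_u^{(2)}$ for $a+1\le u\le U_0$ | $kL_Y^{(2)}\ge L$ |
| $X_i^{(2)}$ for $i\in\mathcal V_{a+1}^{(2)}\setminus\mathcal T$, and $Y_u^{(2)}$ for $a+2\le u\le U_0$ | $cL_X^{(2)}+(k-1)L_Y^{(2)}\ge L$ |

Dividing by $L$ gives the remaining inequalities in (4) and (5). This completes the proof of Theorem 1. ∎

## VI. Conclusion

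A translation argument, a cut bound, and a dimension count determine the rate region of the model in [1]. They correct its feasibility threshold to $T<(U_0-1)V_0$. They also explain its two bounds on the second-round relay rate, which are the relay rates at the two ends of an optimal tradeoff.

We have not optimized the key size. Lemma 1 also chooses its secret map nonconstructively over a large extension field. The optimal key rate, and explicit sharings over small fields for the whole tradeoff, are not addressed here.
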